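\documentclass[11pt,reqno]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[sf,bf,compact]{titlesec}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Source Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\HH}{\mathbb H}
\newcommand{\F}{\mathcal F}
\newcommand{\X}{\mathcal X}
\newcommand{\Y}{\mathcal Y}
\newcommand{\K}{\mathcal K}
\newcommand{\M}{\mathcal M}
\newcommand{\U}{\mathcal U}
\renewcommand{\L}{\mathcal L}
\newcommand{\Lr}{\mathcal L_{\rm ref}}
\newcommand{\Ht}{\widetilde H}
\newcommand{\av}[1]{\langle #1\rangle}

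\title{Almost-Sure Identifiability and Posterior Contraction for\\ Fractional Elliptic Inverse Problems on Metric Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper asks whether one solution of $(\kappa^2-\nabla\cdot(e^u\nabla))^\beta p=f$ on a connected compact metric graph determines $u$. For non-integer $\beta>1$, the answer depends on the topology of the graph. If the graph is not an interval, then for every nonconstant Lipschitz source that is smooth on a dense open set, almost every draw $u$ from a Whittle--Mat\'ern prior of order $\alpha>3/4$ is determined by $p$ among all $H^1$ functions. On an interval this fails for every $\beta>1$: for a suitable trigonometric source, the forward map has a fold. In the identifiable case, and on every graph if $\beta=1$, the posterior given $n$ noisy values of $p$ at random locations is consistent at prior-almost every truth. For constant-coefficient priors, it contracts in $L^1$ at almost every truth at rate $n^{-\gamma}$ for all $\gamma<(4\alpha-1)/(8\alpha+4)$, and no estimator has a better exponent.
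\end{abstract}

\section{Introduction}
Fractional elliptic equations on metric graphs describe nonlocal diffusion along networks. Bolin, Li, and Sanz-Alonso \cite{BLS} considered the recovery of the diffusion coefficient $a=e^u$ in
\begin{equation}\label{eq:pde}
\L_u^\beta p:=\bigl(\kappa^2-\nabla\cdot(e^u\nabla)\bigr)^\beta p=f,\qquad \beta\ge1,
\end{equation}
from noisy measurements of a single solution. Following the Bayesian approach \cite{Stuart}, with the Whittle--Mat\'ern priors of \cite{BSW,BKKS}, they studied well-posedness of the posterior and obtained accurate numerical reconstructions of coefficients drawn from the prior. They point out that well-posedness does not give identifiability, and they leave posterior consistency open. Consistency was also left open in the Euclidean study \cite{GTSA} of orders in $(0,1)$.

When $\beta=1$ and $p$ is known, \eqref{eq:pde} is a linear first-order equation for $a$. This fact \cite{Richter} underlies the Euclidean consistency theory, see e.g.\ \cite{Vollmer,GN,KSV}. It has no counterpart for fractional $\beta$, where $a$ enters through the functional calculus. Results for fractional operators typically concern other unknowns or richer data. One exterior measurement determines a potential added to a known fractional Laplacian \cite{GRSU}, and the corresponding posterior contracts at a logarithmic rate \cite{KNR}. A metric inside the fractional power is determined by the responses to all sources in an open set \cite{FGKU}. The paper \cite{OQ} analyzes regularized least squares for a reaction coefficient inside the power. For several local equations, one random input identifies a finite-dimensional class of coefficients \cite{ASS}. We know of no earlier global identifiability result for \eqref{eq:pde} with non-integer $\beta$, one prescribed source, and an infinite-dimensional unknown.

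We prove a dichotomy for non-integer $\beta>1$. On every connected graph other than an interval, and for every source satisfying Assumption~\ref{ass:f}, prior-almost every $u$ is determined by $p$ within all of $H^1$ (Theorem~\ref{thm:id}). On an interval, there is a source for which an open set of coefficients is not identifiable (Theorem~\ref{thm:fold}). In the first case we deduce posterior consistency at almost every truth and, for constant-coefficient priors, the optimal contraction exponent (Theorem~\ref{thm:rate}). The prior is neither rescaled nor truncated. For the parameters $\alpha=1$ and $\beta=3/2$ of the experiments in \cite{BLS}, the exponent is $1/4$.

The role of topology comes from an index count. Let $b$ be the number of independent cycles, and let $Z$ be the set of critical points of $p$, leaves included. For typical $u$, the linearized problem is overdetermined by at least $b+|Z|-2$ conditions. This number is positive unless $p$ is monotone on an interval. Two sheets of the image of the forward map should then meet in a negligible set, unless they coincide. The main work is to exclude coincidence. We show that the second-order geometry of a sheet is described by a pseudodifferential operator, whose first non-integer term reveals $a^{-\beta}$. The degenerate cases are excluded by a unique continuation argument that exploits the roughness of prior samples.

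Section~\ref{sec:back} collects notation and resolvent estimates, and Section~\ref{sec:form} sets up the inverse problem. Section~\ref{sec:theory} states and proves the three theorems. Section~\ref{sec:concl} lists what remains open.

\section{Background}\label{sec:back}
This section introduces the operator that governs fluxes on a metric graph, and the estimates for it that we use.

\subsection{Metric Graphs and Function Spaces}
Let $\Gamma$ be a connected compact metric graph \cite{BK} with vertices $V$ and arbitrarily oriented edges $E$. Loops and multiple edges are allowed. A \emph{leaf} is a vertex of degree one, an \emph{arc} is a nonempty open subinterval of an edge, and $b=|E|-|V|+1$. We call $\Gamma$ an \emph{interval} if it is homeomorphic to one.

Derivatives are taken edgewise. Let $\Ht^k=\bigoplus_eH^k(e)$, and define $\widetilde W^{k,q}$ in the same way. The parameter space $\X=H^1(\Gamma)=\Ht^1\cap C(\Gamma)$ has codimension $2|E|-|V|$ in $\Ht^1$. The space of \emph{flows} $\K$ consists of those $y\in\Ht^1$ whose incoming and outgoing values have equal sums at each vertex. Flows vanish at leaves, and $\int_\Gamma gy'=-\int_\Gamma g'y$ for $g\in\X$ and $y\in\K$. ``Smooth'' means $C^\infty$, and ``analytic'' means real analytic.

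\subsection{Quantum Graphs and Resolvent Estimates}
Fix a constant $\kappa>0$. For $u\in\X$ write $a=e^u$ and $r=e^{-u}$. The Kirchhoff operator $\L_u$ is defined by the form $\int a|p'|^2+\kappa^2|p|^2$ on $\X$. Let $A$ be the operator defined by the form $\int|y'|^2$ on $\K$, so that
\[
Ay=-y'',\qquad D(A)=\{y\in\K:y'\in\X\}.
\]
Its kernel is the $b$-dimensional space of edgewise constant flows. The operator $aA$ is self-adjoint in $L^2(r\,dx)$ and has compact resolvent. If $aAy=\lambda y$, then $\L_uy'=(\kappa^2+\lambda)y'$. Set
\[
G_\tau=(A+\tau r)^{-1}=(aA+\tau)^{-1}a,\qquad \tau\in\HH:=\{\operatorname{Re}\tau\ge\kappa^2/2\}.
\]
This operator is symmetric for the bilinear pairing $\int y\tilde y$.

\begin{lemma}[Global Estimates]\label{lem:res}
Uniformly for $\tau\in\HH$, $1\le q\le\infty$, and $u$ bounded in $L^\infty$,
\begin{gather*}
|G_\tau(x,x')|\lesssim|\tau|^{-1/2}e^{-c|\tau|^{1/2}d(x,x')},\\
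\|G_\tau\|_{\K^*\to\K}+\|\tau G_\tau\|_{L^q\to L^q}+\|G_\tau\|_{L^q\to\widetilde W^{2,q}}\lesssim1 .
\end{gather*}
\end{lemma}
\begin{proof}
We use the weighted argument of \cite{CT}. Put $\|y\|_\tau^2=\|y'\|_{L^2}^2+|\tau|\|y\|_{L^2}^2$. Then $\bigl|\int|y'|^2+\tau r|y|^2\bigr|\gtrsim\|y\|_\tau^2$, which gives the bound from $\K^*$ to $\K$. Also $\|y\|_{L^\infty}\lesssim|\tau|^{-1/4}\|y\|_\tau$. Test the equation for $y=G_\tau\delta_x$ with $e^{2\rho}\bar y\in\K$, where $\rho=c|\tau|^{1/2}d(x,\cdot)$. For small $c$ this gives $\|e^\rho y\|_\tau^2\lesssim|y(x)|\lesssim|\tau|^{-1/4}\|e^\rho y\|_\tau$, and hence the kernel bound. Schur's test and the equation give the rest.
\end{proof}

By the Neumann series, $G_\tau$ is analytic in $r\in L^\infty$ in these norms, uniformly in $\tau$. In the next lemma, all norms are taken on compact subsets of an arc $O$. A family $(y_\tau)_{\tau\in\HH}$ is \emph{tempered} if its $L^2$ norms grow at most polynomially in $|\tau|$.

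\begin{lemma}[Local Estimates]\label{lem:loc}
Let $r\in C^k(O)$, $k\ge0$, and let $y_\tau$ be tempered with $-y_\tau''+\tau ry_\tau=g_\tau$ on $O$.
\begin{enumerate}
\item[(a)] If $g_\tau$ is bounded in $C^k$, then $\|y_\tau\|_{C^{k+j}}\lesssim|\tau|^{j/2-1}$ for $j=0,1,2$. For two such families, $\tau y_\tau\tilde y_\tau$ is therefore bounded in $C^{k+2}$.
\item[(b)] If $g_\tau$ is bounded in $L^2$, then $\|y_\tau\|_{H^j}\lesssim|\tau|^{j/2-1}$ for $j=0,1,2$.
\item[(c)] If $g_\tau=0$, then $\|y_\tau\|_{C^{k+2}}\lesssim e^{-c|\tau|^{1/2}}$.
\end{enumerate}
\end{lemma}
\begin{proof}
For a cutoff $\chi$, we have $\chi y_\tau=G_\tau(\chi g_\tau)-G_\tau(2\chi'y_\tau'+\chi''y_\tau)$. By Lemma~\ref{lem:res}, the last term is exponentially small away from the support of $\chi'$. Together with the equation and interpolation, this gives (b), (c), and the case $k=0$ of (a). The general case of (a) follows by induction, since $y_\tau'$ solves the same equation with right-hand side $g_\tau'-\tau r'y_\tau$.
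\end{proof}

\section{Inverse Problem Formulation}\label{sec:form}
The \emph{forward map} is $\F(u)=p=\L_u^{-\beta}f$, and the \emph{flux} is $W=W_u=ap'$. The following assumption holds throughout.

\begin{assumption}\label{ass:f}
The source $f$ is nonconstant and Lipschitz on $\Gamma$, and it is smooth on a dense open set $\Gamma_f\subset\Gamma\setminus V$.
\end{assumption}

For $\gamma>1$ define
\[
\av{m_\tau}_\gamma=\frac1{2\pi i}\int_{\kappa^2/2-i\infty}^{\kappa^2/2+i\infty}m_\tau\,(\kappa^2-\tau)^{-\gamma}\,d\tau .
\]
This is integration against a finite measure, and $\av1_\gamma=0$. Set $\av{m_\tau}_1=m_{\kappa^2}$, and abbreviate $\av\cdot=\av\cdot_\beta$. By Cauchy's formula, $\av{(\lambda+\tau)^{-1}}_\gamma=(\kappa^2+\lambda)^{-\gamma}$ for $\lambda\ge0$.

If $g\in\X$ and $U=(\L_u-\kappa^2+\tau)^{-1}g$, then $(aU')'=\tau U-g\in\X$. Differentiating once more gives $aU'=G_\tau g'$. Consequently
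\begin{equation}\label{eq:flux}
W=\av{w_\tau},\qquad p=\av{\tau^{-1}(f+w_\tau')},\qquad w_\tau:=G_\tau f'.
\end{equation}
By Lemma~\ref{lem:res}, $\|\tau w_\tau\|_{L^\infty}\lesssim1$, and $u\mapsto W_u$ is analytic with values in $D(A)\cap\widetilde W^{2,\infty}$. The resolvent identity gives
\begin{equation}\label{eq:diff}
W_v-W_u=-\av{\tau G^v_\tau((r_v-r_u)w^u_\tau)},\qquad \F(v)-\F(u)=-\av{G^v_\tau((r_v-r_u)w^u_\tau)}'.
\end{equation}
A dot denotes a derivative with respect to $u$ in a direction $h$, so $\dot r=-rh$. Thus
\begin{equation}\label{eq:lin}
\dot W=-\av{\tau G_\tau(\dot rw_\tau)},\qquad \int g\dot p=\int\dot r\av{w_\tau G_\tau g'}\quad(g\in\X).
\end{equation}
Since $\int p=\kappa^{-2\beta}\int f$, we have $\F(u)=\F(v)$ if and only if $r_uW_u=r_vW_v$.

\subsection{Prior Distribution}
We use the prior of \cite{BLS}. Let $\Lr=\kappa_{\rm ref}^2-\nabla\cdot(a_{\rm ref}\nabla)$ with Kirchhoff conditions, where $a_{\rm ref}$ is positive and Lipschitz, and $\kappa_{\rm ref}$ is bounded above and away from zero. Let $(\nu_j,\psi_j)$ be its $L^2$-orthonormal eigenpairs, so that $\nu_j\asymp j^2$. For $\alpha>3/4$, the prior $\mu_0$ is the law of
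\[
u=\sum_{j\ge1}\nu_j^{-\alpha}\xi_j\psi_j,\qquad \xi_j\ \text{independent }\mathcal N(0,1).
\]
The $\psi_j$ form an orthogonal basis of $\X$ for an equivalent inner product. Hence $\mu_0$ is a product measure with full support in $\X$. Its Cameron--Martin space is $D(\Lr^\alpha)$. All exceptional sets below are projections of Borel sets, and are therefore measurable for the completion of $\mu_0$.

\subsection{Likelihood and Posterior Distribution}
We observe
\[
Y_i=\F(u_0)(X_i)+\eta_i,\qquad i=1,\dots,n,
\]
where the $X_i$ are uniform on $\Gamma$, the $\eta_i$ are $\mathcal N(0,\varsigma^2)$ with $\varsigma>0$ known, and all these variables are independent. Write $P_{u_0}$ for the law of the infinite data sequence. The posterior $\mu^n$ is given by
\[
\frac{d\mu^n}{d\mu_0}(u)\propto\exp\Bigl(-\frac1{2\varsigma^2}\sum_{i=1}^n\bigl(Y_i-\F(u)(X_i)\bigr)^2\Bigr).
\]
It is \emph{consistent at} $u_0$ if, $P_{u_0}$-almost surely, $\mu^n(\|u-u_0\|_{H^1}>\varepsilon)\to0$ for every $\varepsilon>0$.

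\section{Identifiability and Consistency Theory}\label{sec:theory}
We state the results first. Their proofs occupy Subsections~\ref{ssec:generic}--\ref{ssec:rate}.

\subsection{Main Results}
\begin{definition}[Regular Parameters]
A parameter $u\in\X$ is \emph{regular} if:
\begin{enumerate}
\item[(R1)] $v\in\X$ and $\F(v)=\F(u)$ imply $v=u$;
\item[(R2)] $d\F(u)$ is injective on $\X$;
\item[(R3)] on each closed edge, the zeros of $W_u$ are simple, and none lies at a vertex other than a leaf.
\end{enumerate}
Under (R3), the zero set $Z=Z(u)$ of $W_u$ is finite and contains all leaves.
\end{definition}

\begin{theorem}[Almost-Sure Global Identifiability]\label{thm:id}
Let $\alpha>3/4$, and let $f$ satisfy Assumption~\ref{ass:f}. Suppose either that $\beta=1$, or that $\beta\in(1,\infty)\setminus\N$ and $\Gamma$ is not an interval. Then $\mu_0$-almost every $u$ is regular.
\end{theorem}

\begin{theorem}[Failure on Intervals]\label{thm:fold}
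Let $\Gamma$ be an interval and let $\beta>1$. There are a nonconstant trigonometric polynomial $f$ and an analytic involution $\Psi$ of a neighborhood of $0$ in $\X$ such that $\F\circ\Psi=\F$ and the fixed points of $\Psi$ form a hypersurface. In particular, (R1) fails on a nonempty open set. If $3/4<\alpha\le1$, the posterior is inconsistent on a set of positive prior measure.
\end{theorem}

\begin{theorem}[Consistency and Optimal Contraction]\label{thm:rate}
Assume the hypotheses of Theorem~\ref{thm:id}, and put $\gamma_*=(4\alpha-1)/(8\alpha+4)$.
\begin{enumerate}
\item[(i)] The posterior is consistent at $\mu_0$-almost every $u_0$.
\end{enumerate}
If $a_{\rm ref}$ and $\kappa_{\rm ref}$ are constant, then also:
\begin{enumerate}
\item[(ii)] For $\mu_0$-almost every $u_0$, every $\gamma<\gamma_*$, and every compact $K\subset\Gamma\setminus Z(u_0)$,
\[
\mu^n\bigl(\|u-u_0\|_{L^1(\Gamma)}+\|u-u_0\|_{L^\infty(K)}>n^{-\gamma}\bigr)\to0\qquad P_{u_0}\text{-almost surely}.
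\]
\item[(iii)] For any sequence of possibly randomized estimators $\hat u_n$, the set of $u_0$ for which $n^{\gamma_*}\|\hat u_n-u_0\|_{L^1(\Gamma)}\to0$ in $P_{u_0}$-probability is $\mu_0$-null.
\end{enumerate}
\end{theorem}

\begin{remark}
The exceptional set in Theorem~\ref{thm:id} can be nonempty. If all edges have the same length, then $x\mapsto d(x,V)$ maps $\Gamma$ onto an interval, and composition with this map intertwines the operators $\L_u$. So for every $\beta>1$, Theorem~\ref{thm:fold} produces distinct coefficients with the same solution on every equilateral graph.
\end{remark}

\subsection{Properties of Prior Samples}\label{ssec:generic}
The first lemma turns an event of positive probability into an identity on an open set. Let $\X'$ be the closed span of all but finitely many $\psi_j$, and let $\mu'$ be the corresponding marginal of $\mu_0$.

\begin{lemma}[Analytic Sections]\label{lem:sec}
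Let $\mathcal H_1,\mathcal H_2$ be separable Hilbert spaces, and let $H$ be an analytic map from an open subset of $\X'\times\mathcal H_1$ to $\mathcal H_2$. Suppose that at each zero of $H$, the derivative in the second variable has finite-dimensional kernel and closed range. If the projection of $H^{-1}(0)$ to $\X'$ is not $\mu'$-null, then $H^{-1}(0)$ contains the graph of an analytic map defined on a ball of $\X'$.
\end{lemma}
\begin{proof}
First, a nonzero analytic function on a ball has a null zero set. Indeed, at each zero some mixed derivative in the directions $\psi_j$ vanishes while a further derivative, say along $\psi_i$, does not. For each choice of these derivatives, such points are isolated on lines parallel to $\psi_i$, and Fubini's theorem applies.

By Lyapunov--Schmidt reduction and a countable covering, we may assume $\mathcal H_1=\R^k$. We claim that the projection is a countable union of sets $\{u\in B:H(u,\zeta(u))=0\}$ with $\zeta$ analytic on a ball $B$. Each such set is null or equals $B$, so the claim proves the lemma.

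We argue by induction on $k$. Let $(u,z)$ be a zero. If $H(u,\cdot)$ vanishes near $z$, take $\zeta$ constant and rational. Otherwise, at $(u,z)$ some $z$-derivative of a component of $H$ vanishes and has a nonzero derivative in some $z_i$. Points of this second kind lie on countably many analytic graphs that express $z_i$ through the other variables. Apply the induction hypothesis on each graph.
\end{proof}

Call $u$ \emph{good} if:
\begin{enumerate}
\item[(G1)] $u$ is not smooth on any arc;
\item[(G2)] no eigenfunction of $\L_u$ vanishes identically on an arc;
\item[(G3)] $w_{\kappa^2}$ does not vanish identically on any arc.
\end{enumerate}
The genericity of (G2) is an analogue of results in \cite{Uhl,BL}, where other data are perturbed.

\begin{lemma}\label{lem:good}
Almost every $u$ is good.
\end{lemma}
\begin{proof}
It suffices to treat one arc $O$ at a time.

\emph{(G1).} The functions that are smooth on $O$ form a Borel linear subspace. If it has positive measure, it contains the Cameron--Martin space \cite[Theorems 2.4.7 and 2.5.5]{Bog}. By completeness, there are $i,j$ and a subarc on which neither $\psi_i$ nor $D=\psi_i\psi_j'-\psi_j\psi_i'$ vanishes. The identities $(a_{\rm ref}D)'=(\nu_i-\nu_j)\psi_i\psi_j$ and $\Lr\psi_i=\nu_i\psi_i$ show that $\Lr$ has smooth coefficients there. For an integer $N\ge\alpha$, every $g=\Lr^N(\Lr^{-N}g)\in L^2$ would then be smooth on the subarc, which is absurd.

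\emph{(G2).} An eigenfunction that vanishes on an arc vanishes on its edge. Suppose (G2) fails with positive probability. Let $E_0$ be a maximal set of edges on which some eigenfunction vanishes with positive probability. Apply Lemma~\ref{lem:sec} to
\[
H(u,\lambda,\phi)=\bigl((\L_u-\lambda)\phi,\ \|\phi\|_{L^2}^2-1,\ \phi|_{E_0}\bigr)\in\X^*\times\R\times L^2(E_0).
\]
We get an analytic family of eigenpairs $(\lambda,\phi)$ on a ball, with $\phi=0$ on $E_0$ and hence $\lambda>\kappa^2$. By maximality, after shrinking the ball, $\phi$ vanishes on no other edge. Let $\mathsf v$ be a vertex shared by $E_0$ and an edge $e\notin E_0$. Then $\phi(\mathsf v)=0$ throughout the ball.

By the Fredholm alternative, there is $g\in\X$ with $g\perp\phi$ and $(\L_u-\lambda)g=c\delta_{\mathsf v}$, where $(c,g(\mathsf v))\ne(0,0)$. Pairing the differentiated eigenvalue equation with $g$ gives $\int\dot a\,\phi'g'=-c\dot\phi(\mathsf v)=0$ for all $\dot a$. Outside $E_0$, the function $\phi'$ has finitely many zeros. So $g'=0$ there, and then $g=0$ there because $\lambda\ne\kappa^2$. Thus $g(\mathsf v)=0$, $c\ne0$, and $g\not\equiv0$.

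It follows that $\lambda$ is an eigenvalue of the form of $\L_u$ restricted to functions vanishing outside $E_0$. That spectrum is discrete and is unaffected by perturbations of $u$ inside $e$. But $\dot\lambda=\int\dot a|\phi'|^2\ne0$ for some such perturbation, a contradiction.

\emph{(G3).} If $w_{\kappa^2}=0$ on $O$ with positive probability, then by analyticity this holds for all $u$. So $U=\L_u^{-1}f$ satisfies $\kappa^2U(x)=f(x)$ for $x\in O$ and all $u$. Differentiating at $u=0$ gives $U'g'=0$ on $\Gamma$, where $g=\L_0^{-1}\delta_x$. Since $g''=\kappa^2g>0$ off $V\cup\{x\}$, the function $g'$ has finitely many zeros. Hence $U$ and $f$ are constant, contrary to Assumption~\ref{ass:f}.
\end{proof}

We use (G1) as follows. Say that a function on an arc \emph{gains a derivative} if, for every $k\ge0$, it is $C^{k+1}$ on each subarc where $r$ is $C^k$. Under (G1),
\begin{equation}\label{eq:boot}
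r\Phi_1=\Phi_0\ \text{ and both $\Phi_0,\Phi_1$ gain a derivative}\quad\Longrightarrow\quad\Phi_0=\Phi_1=0 .
\end{equation}
Indeed, $r=\Phi_0/\Phi_1$ would be smooth wherever $\Phi_1\ne0$.

The next lemma passes from one vanishing moment to all of them. For linear quantities this idea is familiar from \cite{FGKU}. Here the quantity is bilinear, and the induction step comes from \eqref{eq:boot}.

\begin{lemma}[Bilinear Unique Continuation]\label{lem:ucp}
Let $\beta\in(1,\infty)\setminus\N$, let $u$ satisfy (G1), and let $O\subset\Gamma_f$ be an arc. Let $y_\tau,\tilde y_\tau$ be tempered solutions of $y''=\tau ry$ on $O$, holomorphic in $\tau$. If
\[
\av{w_\tau y_\tau}_\beta+\av{w_\tau\tilde y_\tau}_{2\beta}=0\quad\text{on }O,
\]
then $w_\tau y_\tau=0$ for all $\tau\in\HH$, and $w_{\kappa^2}\tilde y_{\kappa^2}=0$, on $O$.
\end{lemma}
\begin{proof}
Let $m_k=\av{\tau^kw_\tau y_\tau}_\beta+\av{\tau^kw_\tau\tilde y_\tau}_{2\beta}$. These integrals converge by Lemma~\ref{lem:loc}(c). Since $(wy)''=2\tau rwy+2w'y'-f'y$, we have $m_k''=2rm_{k+1}+\Phi_k$, where $m_{k+1}$ and $\Phi_k$ gain a derivative. By \eqref{eq:boot} and induction, all $m_k$ vanish.

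Fix $x\in O$ and deform the contour onto the cut $[\kappa^2,\infty)$. For all integers $k>2\beta$,
\[
\int_0^\infty t^{k-2\beta}\Bigl[\sin(\pi\beta)\,t^\beta(wy)_{\kappa^2+t}+\sin(2\pi\beta)\,(w\tilde y)_{\kappa^2+t}\Bigr]dt=0 .
\]
The bracket is $O(e^{-c\sqrt t})$. Substitute $t=s^2$. For one fixed large $k$, the cosine transform of the new integrand is holomorphic in a strip and has zero Taylor series. So the bracket vanishes. Both products are holomorphic at $t=0$ and $\beta\notin\N$, so each of the two terms vanishes. This finishes the proof unless $2\beta\in\N$. In that case, $(w\tilde y)_{\kappa^2}=\av{(\kappa^2-\tau)^{2\beta-1}w_\tau\tilde y_\tau}_{2\beta}=0$.
\end{proof}

For $\Xi\in D(A)^*$, define $z_\tau\in L^2$ by $\int z_\tau g=\Xi(G_\tau g)$. Then $\|z_\tau\|_{L^2}\lesssim1$, and $-z_\tau''+\tau rz_\tau=\Xi$ as distributions on each open edge. By \eqref{eq:lin},
\begin{equation}\label{eq:adj}
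\Xi(\dot W)=-\int\dot r\av{\tau w_\tau z_\tau}.
\end{equation}

\begin{lemma}\label{lem:sub}
Let $\beta=1$ or $\beta\in(1,\infty)\setminus\N$. Suppose that $u$ is good, or that it satisfies (G1) and (R3). If $\Xi\in D(A)^*$ is a nonzero finite combination of point values of $y$ and $y'$, then $\Xi\circ dW_u\ne0$. Moreover, (R3) holds almost surely.
\end{lemma}
\begin{proof}
If $\Xi\circ dW_u=0$, then $\av{\tau w_\tau z_\tau}=0$. Off a finite set, $z_\tau$ solves the homogeneous equation. For $\beta>1$, Lemma~\ref{lem:ucp} gives $w_\tau z_\tau=0$ on a dense open set. Under either hypothesis, $\tau\mapsto w_\tau(x)$ is not identically zero for a dense set of $x$. So $z_\tau=0$, that is, $\Xi=0$. For $\beta=1$, argue directly at $\tau=\kappa^2$.

Consequently, the analytic functions $u\mapsto W_u(\mathsf v)$, for non-leaf endpoints of edges, and $u\mapsto W_u'(\mathsf v)$, for leaves, are not identically zero. They are thus almost surely nonzero. If a good $u$ has a multiple interior zero $x$, then $(dW_u\psi_j)(x)\ne0$ for some $j$. Near such a point, the zeros of $(t,x)\mapsto W_{u+t\psi_j}(x)$ form a $C^1$ graph $t=t(x)$, and multiple zeros are critical points of $t(\cdot)$. By Sard's theorem, these $u$ meet each line parallel to $\psi_j$ in a Lebesgue-null set. Fubini's theorem completes the proof.
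\end{proof}

\subsection{Identifiability}
This subsection proves Theorem~\ref{thm:id}. In view of Lemma~\ref{lem:sub}, only (R1) and (R2) remain.

\subsubsection{Elliptic Problem}
\begin{proof}[Proof of Theorem~\ref{thm:id} for $\beta=1$]
Let $u$ satisfy (R3). If $\F(v)=\F(u)$, put $k=e^v-e^u$. If $d\F(u)h=0$, put $k=ah$. In both cases the weak formulation gives $kp'\in\ker A$. A nonzero element of $\ker A$ is a positive constant on each edge of some cycle, when the edges are oriented along that cycle. Since $k$ is continuous and $p'$ is bounded, $k$ would have constant sign on the cycle. Then $p$ would be strictly monotone around it, which is impossible. So $kp'=0$, and $k=0$ by (R3).
\end{proof}

\subsubsection{Fractional Elliptic Problem}
Let $\beta\in(1,\infty)\setminus\N$. The zeros of $W_u$ need not depend analytically on $u$, so we freeze them. Fix distinct points $\mathbf x=(x_1,\dots,x_m)$ in $\Gamma\setminus V$, with $m\ge0$. Let $Z$ consist of these points and the leaves, and put
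\[
\M=\{u\in\X:\ \text{(R3) holds and }Z(u)=Z\}.
\]
If $u\in\M$ and $\F(v)=\F(u)$, then $W_v=e^{v-u}W_u$, so $v\in\M$.

Choose a function $\varpi$, smooth on each closed edge, that vanishes exactly on $Z$ and has simple zeros. Choose smooth $\chi_i$ supported in open edges with $\chi_i(x_j)=\delta_{ij}$. The operator
\[
By=\Bigl(y-\sum_iy(x_i)\chi_i\Bigr)\Big/\varpi
\]
is bounded from $D(A)$ to $\Ht^1$, because $y(x)/x=\int_0^1y'(tx)\,dt$ when $y(0)=0$. Define the analytic map
\[
\Theta(u)=\bigl(\Theta_1(u),W_u(\mathbf x)\bigr)\in\Ht^1\times\R^m,\qquad\Theta_1(u)=rBW_u .
\]
For $u\in\M$ we have $\Theta_1(u)=p'/\varpi$, which has no zeros, and $\Theta(v)=\Theta(u)$ if and only if $\F(v)=\F(u)$. The map $h\mapsto\dot W$ is compact, since it factors through the embedding $\X\subset L^\infty$. So $d\Theta(u)$ is a compact perturbation of $h\mapsto(-hp'/\varpi,0)$. It is therefore Fredholm of index $-(2|E|-|V|+m)$.

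If $u\in\M$ satisfies (G1), then $h\mapsto\dot W(\mathbf x)$ is onto by Lemma~\ref{lem:sub}. Let $\M^\circ\subset\M$ be the relatively open set where this map is onto. It is an analytic submanifold of codimension $m$. Since $p'$ is a flow orthogonal to $\ker A$, the map $\Theta_1$ sends $\M$ into
\[
\Y=\{k\in\Ht^1:\ \varpi k\in\K,\ \varpi k\perp\ker A\}.
\]
This space has codimension at most $|V|-n_0+b$, where $n_0$ is the number of leaves. Hence $\Theta_1:\M^\circ\to\Y$ is Fredholm, and
\begin{equation}\label{eq:index}
\operatorname{ind}\,d\Theta_1\le-(2|E|-|V|+m)+(|V|-n_0+b)=2-b-|Z| .
\end{equation}
By the Kirchhoff condition and (R3), the maximum and the minimum of $p$ are attained in $Z$. So $|Z|\ge2$ if $\M$ is nonempty. A graph that is not an interval has a cycle or at least three leaves, and then $b+|Z|\ge3$.

\begin{proposition}[Rigidity]\label{prop:rig}
Assume $b+|Z|\ge3$. Let $\U$ be a nonempty open subset of $\M^\circ$ in which good points are dense. There is no analytic map $\Psi:\U\to\X$ such that $\Psi(u)\ne u$ and $\F(\Psi(u))=\F(u)$ for all $u\in\U$.
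\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:id} for $\beta>1$]
Let $S$ be the set where (R1) or (R2) fails. It suffices to show that $S$ is null near each good $u_*$ satisfying (R3). Near $u_*$, (R3) persists and the interior zeros $\mathbf x(u)$ are $C^1$ functions of $u$. By Lemma~\ref{lem:sub}, we can split off $m$ coordinates in the basis $(\psi_j)$, writing $u=(\bar u,t)\in\X'\times\R^m$, so that $\partial_t\mathbf x$ is invertible. Then $u\mapsto(\bar u,\mathbf x(u))$ is a $C^1$ chart onto a product of balls. By Fubini's theorem, $\mu_0$-null sets correspond in this chart to $\mu'\otimes\mathrm{Leb}$-null sets. For fixed $\mathbf x$, the inverse $\bar u\mapsto u(\bar u)$ is an analytic chart of $\M^\circ$, because it solves $W_u(\mathbf x)=0$.

Suppose $S$ is not null in the chart. Then for some $\mathbf x$, the slice of $S$ is not $\mu'$-null while almost every point of the slice is good. In particular, good points are dense in the slice.

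If (R1) fails on a non-null part of the slice, apply Lemma~\ref{lem:sec} to $\Theta(v)-\Theta(u(\bar u))$ on the open set $v\ne u(\bar u)$. This gives a map forbidden by Proposition~\ref{prop:rig}.

Otherwise (R2) fails on a non-null part. If $\dot p=0$, then $\dot W=hW$, and so $d\Theta(u)h=0$. Apply Lemma~\ref{lem:sec} to $(d\Theta(u(\bar u))h,\|h\|_{H^1}^2-1)$. We obtain a nonvanishing analytic vector field on an open subset of $\M^\circ$ along which $\Theta$ is constant. Its flow for a small time is again a forbidden map.
\end{proof}

\subsubsection{Proof of Rigidity}
We first describe a symbol calculus. A pseudodifferential operator on an arc has \emph{signature} $c_0+\iota s$ if, for $|\xi|\ge1$, its symbol is
\[
\sum_{0\le j<2\beta+1}c_j(x)\xi^{-j}+s(x)|\xi|^{-2\beta}\quad\text{modulo }S^{-2\beta-1}.
\]
Since $\beta\notin\N$, the function $|\xi|^{-2\beta}$ is not a multiple of any $\xi^{-j}$ on $\R\setminus\{0\}$. (If $2\beta$ is odd, compare the two signs of $\xi$.) So the operator determines its signature. By the composition formula and the inequality $4\beta\ge2\beta+1$, signatures multiply under the rule $\iota^2=0$. If $c_0$ has no zeros, a parametrix has the inverse signature.

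A family $m_\tau$ is \emph{classical of order} $d$ if $m_\tau\sim\sum_{i\ge0}m_i\tau^{d-i}$ in $C^\infty(O)$ as $|\tau|\to\infty$. If $r$ and $g$ are smooth, a tempered solution of $-y''+\tau ry=g$ is classical with leading term $ag/\tau$. Indeed, $\tau y_\tau-ag$ solves the same equation with right-hand side $(ag)''$, so Lemma~\ref{lem:loc}(a) can be iterated.

\begin{lemma}\label{lem:symb}
Let $r$ be smooth on an arc $O$. Let $m_\tau,n_\tau$ be classical with orders summing to $-k$, and let $q\tau^{-k}$ be the leading term of their product. For $\phi$ compactly supported in $O$, put $T[m,n]\phi=\av{m_\tau G_\tau(n_\tau\phi)}$. Modulo operators with smooth range:
\begin{enumerate}
\item[(a)] if $k=0$, then $T[m,n]$ has signature $\iota\,a^{1-\beta}q$;
\item[(b)] if $k=1$, then $-\partial^2T[m,n]$ has signature $\av{m_\tau n_\tau}-\iota\,a^{-\beta}q$.
\end{enumerate}
\end{lemma}
\begin{proof}
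We use Seeley's parametrix with parameter for $-a\partial^2+\tau$ \cite{Seeley}. By Lemma~\ref{lem:loc}, the true resolvent differs from it locally by an operator that is smoothing uniformly in $\tau$. So for any $N$, up to a remainder bounded in $S^{-N}$ uniformly in $\tau$, the symbol of $m_\tau G_\tau n_\tau$ is
\[
\frac{a\,m_\tau n_\tau}{a\xi^2+\tau}\ +\ \text{finitely many terms }\ \frac{c_\tau(x)\,\xi^i}{(a\xi^2+\tau)^l},\qquad i-2l\le-3,
\]
with each $c_\tau$ classical of order $-k$. For any such $c_\tau=c\,\tau^{-k}+\cdots$, as $\lambda\to+\infty$,
\begin{equation}\label{eq:asy}
\av{c_\tau(\lambda+\tau)^{-1}}\sim\av{c_\tau}\lambda^{-1}+\sum_{j\ge2}d_j\lambda^{-j}+(-1)^kc\,\lambda^{-\beta-k}+\sum_{j>k}\tilde d_j\lambda^{-\beta-j}.
\end{equation}
Indeed, by residues, $\av{\tau^{-i}(\lambda+\tau)^{-1}}$ is $(-\lambda)^{-i}(\kappa^2+\lambda)^{-\beta}$ plus a polynomial in $1/\lambda$. For the part of $c_\tau$ that is $O(|\tau|^{-N})$, use
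\[
(\lambda+\tau)^{-1}=\sum_{j<N}(-\tau)^j\lambda^{-j-1}+(-\tau/\lambda)^N(\lambda+\tau)^{-1}.
\]
These formulas also show that \eqref{eq:asy} may be differentiated in $\lambda$ and $x$. Its first coefficient is identified by dominated convergence. Now put $\lambda=a\xi^2$. The terms with $i-2l\le-3$ contribute integer powers of $\xi$ of order at most $-3$, plus an element of $S^{-2\beta-2k-1}$. The leading term gives (a) and (b).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:rig}]
Suppose $\Psi$ exists, and write $v=\Psi(u)$. We repeatedly replace $\U$ by smaller nonempty open sets.

\medskip\noindent\emph{Step 1: a common annihilator.}
On an arc in $\Gamma_f\setminus Z$, the function $u$ is smooth if and only if $v$ is. This follows by bootstrapping in $r_uW_u=r_vW_v$, since $W$ gains a derivative by Lemma~\ref{lem:loc}(a). So $v$ satisfies (G1) when $u$ is good, and we may assume $\Psi(\U)\subset\M^\circ$.

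By \eqref{eq:index}, the range of $d\Theta_1(v)$ on the tangent space of $\M^\circ$ has finite positive codimension in $\Y$. Near a point of $\U$ where this codimension is minimal, it is constant. There we can choose nonzero functionals $\ell=\ell_u\in\Y^*$, analytic in $u$, that annihilate the range. Differentiating $\Theta_1(\Psi(u))=\Theta_1(u)$ shows that $\ell$ also annihilates the range of $d\Theta_1(u)$. Extend $\ell$ to $\Ht^1$ by orthogonal projection.

The function $u-v$ is not constant, because $c\mapsto\int f\L_{u+c}^{-\beta}f$ is strictly decreasing for nonconstant $f$. Off $Z$ it equals $\log(W_u/W_v)$, so it depends continuously on $u$ in $C^1$ locally. After shrinking $\U$, there is thus an arc $O\Subset\Gamma_f\setminus Z$ on which either $f'\equiv0$ or $f'$ has no zeros, and such that
\begin{equation}\label{eq:sep}
u-v\ \text{ and }\ (u-v)'\ \text{ have no zeros on $O$, for all }u\in\U .
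\end{equation}

\medskip\noindent\emph{Step 2: the adjoint state.}
There are Lagrange multipliers $c_i$, analytic in $u$, such that $\Xi(y):=\ell(rBy)+\sum_ic_iy(x_i)$ satisfies
\[
\ell(\dot rW/\varpi)+\Xi(\dot W)=0\qquad\text{for all }\dot r\in\X .
\]
Let $z_\tau$ be associated with $\Xi$ as in \eqref{eq:adj}, and let $\sigma\in H^{-1}(O)$ be the distribution $\phi\mapsto\ell(\phi/\varpi)$. On $O$,
\begin{equation}\label{eq:sigma}
\sigma W=\av{\tau w_\tau z_\tau},\qquad -z_\tau''+\tau rz_\tau=r\sigma .
\end{equation}
The first identity shows that $\sigma\in L^2(O)$, with analytic dependence on $u$. Lemma~\ref{lem:loc}(a,b) then gives $\sigma\in H^2_{\rm loc}$. Iterating Lemma~\ref{lem:loc}(a), we find that $\sigma\in C^{k+2}$ wherever $r\in C^k$. Put $g=-\sigma''$ and $\omega_\tau=\sigma-\tau z_\tau$. Then
\begin{equation}\label{eq:omega}
-\omega_\tau''+\tau r\omega_\tau=g,\qquad\av{w_\tau\omega_\tau}=0 .
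\end{equation}
Define
\[
\Omega=\av{\omega_\tau},\quad Q=\av{\tau w_\tau\omega_\tau},\quad P=\av{w_\tau'\omega_\tau'},\quad I_1=Q/W^2,\quad I_0=g-2p'I_1 .
\]
By Lemma~\ref{lem:loc}(a), $\Omega$ and $Q$ are $C^{k+2}$ wherever $r$ is $C^k$. Differentiating $\av{w_\tau\omega_\tau}=0$ twice gives $2rQ+2P=f'\Omega+gW$, that is, $WI_0=2P-f'\Omega$. The equations for $w_\tau$ and $\omega_\tau$ give
\[
P'=rQ'-f'\Omega'-gW'=p'WI_1'-I_0W'-f'\Omega' .
\]
Therefore
\begin{equation}\label{eq:third}
WI_0'+3W'I_0+3f'\Omega'+f''\Omega=2p'WI_1' .
\end{equation}
The whole construction applies equally at $v$, with the same $\ell$. The functions $p$, $\sigma$, and $g$ are the same for $u$ and $v$.

\medskip\noindent\emph{Step 3: $I_0=0$ on $O$ for all $u\in\U$.}
Points that are smooth on $O$ are dense in $\U$, since the finitely many constraints $W_u(\mathbf x)=0$ can be restored by edgewise smooth corrections. By dominated convergence, $I_0$ depends continuously on $u$ as a distribution. So we may assume that $u$, and hence $v$, is smooth on $O$. Then $w_\tau$ and $\omega_\tau$ are classical, with leading terms $af'/\tau$ and $ag/\tau$.

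Differentiate $p'=rW$ and \eqref{eq:sigma} in a direction tangent to $\U$. We get $\dot w_\tau=-\tau G_\tau(\dot rw_\tau)$ and
\[
\dot p'=W\dot r+r\av{\dot w_\tau},\qquad W\dot\sigma=-\av{\omega_\tau\dot w_\tau}+\av{\tau w_\tau\dot z_\tau},\qquad-\dot z_\tau''+\tau r\dot z_\tau=r\dot\sigma+\dot r\omega_\tau .
\]
By Lemma~\ref{lem:loc}(c), cutting off the sources of $\dot w_\tau$ and $\dot z_\tau$ produces only smooth errors on a smaller arc. Hence, locally and modulo smooth functions, $\dot p'=T_1\dot r$ and $T_2\dot\sigma=T_3\dot r$, where
\[
T_1=W-r\,T[\tau,w],\qquad T_2=W-T[\tau w,r],\qquad T_3=T[\tau\omega,w]+T[\tau w,\omega].
\]
Put $\theta=a^{-\beta}f'/p'$. By Lemma~\ref{lem:symb}, both $T_1$ and $T_2$ have signature $W(1-\iota\theta)$, and $-\partial^2T_3$ has signature $2W^2(I_1-\iota\theta g/p')$. Thus $\dot g=N_u\dot p'$ modulo smooth functions, where $N_u=-\partial^2T_2^{-1}T_3T_1^{-1}$. Commuting $\partial^2$ past $T_2^{-1}$ does not affect the signature, so $N_u$ has signature
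\begin{equation}\label{eq:sig}
2(1+2\iota\theta)\bigl(I_1-\iota\theta g/p'\bigr)=2I_1-2\iota\,\frac{a^{-\beta}f'I_0}{(p')^2}.
\end{equation}

The same computation at $v$ gives $\dot g=N_v\dot p'$, with the same $\dot g$ and $\dot p'$. Since $T_1$ is elliptic, and tangency can be restored by smooth corrections, $\dot p'$ can locally be any $H^1$ function modulo smooth ones. So $N_u-N_v$ maps compactly supported $H^1$ functions to smooth functions. It is therefore smoothing, and the signatures \eqref{eq:sig} at $u$ and $v$ agree. Hence $I_1$ and $I_0$ are the same for $u$ and $v$, and
\[
f'I_0\,(e^{-\beta u}-e^{-\beta v})=0 .
\]
If $f'$ has no zeros on $O$, then \eqref{eq:sep} gives $I_0=0$. If $f'\equiv0$, divide \eqref{eq:third} by $W$ and subtract its version for $v$. This gives $3I_0(u-v)'=0$, and again $I_0=0$.

\medskip\noindent\emph{Step 4: the adjoint state vanishes on $O$.}
Now fix a good $u\in\U$. Since $I_0=0$, equation \eqref{eq:third} reads $2rW^2I_1'=3f'\Omega'+f''\Omega$. By \eqref{eq:boot}, both sides vanish. So $g=cp'$ for a constant $c$, and
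\[
y_\tau:=\omega_\tau-c\,G_\tau p'
\]
is a tempered solution of $y''=\tau ry$ on $O$.

We claim that $cf'=0$ on $O$. Suppose $f'$ has no zeros. Then $\Omega$ is a multiple of $|f'|^{-1/3}$, hence smooth. Using $\av1=0$ and $\tau G_\tau p'=W+G_\tau W''$, we obtain
\[
\Omega''=r\av{\tau\omega_\tau}=r\bigl(\av{\tau y_\tau}+c\av{G_\tau W''}\bigr).
\]
The last factor gains a derivative, so $\Omega''=0$ by \eqref{eq:boot}.

Call a function $\phi$ \emph{tame} if $(a\partial^2)^k\phi\in C^2(O)$ for all $k\ge0$. Tame functions gain a derivative, by induction on the identity $\phi''=r\,(a\partial^2\phi)$. Put $M=\kappa^2+aA$. If $\phi\in L^2(\Gamma)$ is tame and $\gamma>1$, then $M^{-\gamma}\phi=\av{G_\tau(r\phi)}_\gamma$ is tame. Indeed, $(a\partial^2)^kG_\tau(r\phi)$ is a tempered solution with right-hand side $r(a\partial^2)^k\phi$, so Lemma~\ref{lem:loc}(a) bounds it in $C^2$.

Both $\Omega$ and $\av{y_\tau}$ are tame. So is their difference, $c\av{G_\tau p'}=cM^{-2\beta}(af')$. Take an integer $N>2\beta+1$. Applying $M^{2\beta-N}$ and then $(\kappa^2-a\partial^2)^N$ shows that $caf'$ is tame. Now \eqref{eq:boot}, applied to $r\cdot caf'=cf'$, proves the claim.

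By the claim, $cw_\tau$ also solves $y''=\tau ry$ on $O$. Differentiating $\int p^2=\int f\L_u^{-2\beta}f$ by means of \eqref{eq:lin} gives $2\av{w_\tau G_\tau p'}_\beta=\av{w_\tau^2}_{2\beta}$. So \eqref{eq:omega} becomes
\[
\av{w_\tau y_\tau}_\beta+\tfrac c2\av{w_\tau^2}_{2\beta}=0 .
\]
Lemma~\ref{lem:ucp} gives $w_\tau y_\tau=0$ and $cw_{\kappa^2}^2=0$. By (G3) and holomorphy in $\tau$, we conclude that $c=0$ and $\omega_\tau=0$ on $O$.

\medskip\noindent\emph{Step 5: contradiction.}
We now have $z_\tau=\sigma/\tau$ on $O$. On the other hand,
\[
z_\tau=\sum_j\frac{\Xi(\phi_j)}{\lambda_j+\tau}\,\phi_j,
\]
where $(\lambda_j,\phi_j)$ are orthonormal eigenpairs of $aA$. For $\lambda>0$, the residue at $-\lambda$ is thus a solution of $aAy=\lambda y$ that vanishes on $O$. By (G2) its derivative is zero, so the residue is zero. Hence $\Xi(\phi_j)=0$ whenever $\lambda_j>0$. Eigenfunction expansions converge in $D(A)$, so $\Xi(y)=0$ for all $y\in D(A)$ with $ry\perp\ker A$. In particular, $\ell$ vanishes on $\mathcal D\cap\Y$, where
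\[
\mathcal D=\{ry/\varpi:\ y\in D(A),\ y(\mathbf x)=0\}.
\]

The space $\mathcal D$ is dense in $\{k\in\Ht^1:\varpi k\in\K\}$. To see this, approximate $ak$ in $\Ht^1$ by edgewise smooth functions $k_n$ that have the same endpoint values and satisfy $(\varpi k_n)'=0$ at non-leaf endpoints. Then take $y=\varpi k_n$. A dense subspace meets every closed subspace of finite codimension densely, so $\mathcal D\cap\Y$ is dense in $\Y$. Thus $\ell=0$, contrary to Step 1.
\end{proof}

\subsection{The Fold on an Interval}
With a source made of two eigenfunctions, the linearized problem reduces to a Jacobi matrix. Its ground state will be the direction of the fold.

\begin{proof}[Proof of Theorem~\ref{thm:fold}]
After rescaling, $\Gamma=[-\pi/2,\pi/2]$. The eigenfunctions of $A$ are $e_j=\cos jx$ for odd $j$ and $e_j=\sin jx$ for even $j\ge2$. We write $y_j$ for the coefficients of $y$ in this basis, and put $\lambda_j=\kappa^2+j^2$. For $t\in(0,1)$, take
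\[
f=\lambda_1^\beta\sin x-\tfrac t3\lambda_3^\beta\sin3x .
\]
At $u=0$ we have $W=e_1-te_3=(1+t-2t\cos2x)\cos x$. So $\Theta(u)=\F(u)'/\cos x$ is an analytic map $\X\to\X$ whose derivative at $0$ is Fredholm of index zero, as in the previous subsection. We choose $t$ so that the kernel is spanned by one vector $h$, and the second derivative along $h$ is not in the range. Lyapunov--Schmidt reduction and the Morse lemma then give the fold normal form $(z,\zeta)\mapsto(z^2,\zeta)$ in analytic coordinates; see \cite[Chapter 3]{AP}. The involution is $z\mapsto-z$.

Along $r=1+\varepsilon h$, formula \eqref{eq:flux} and the identity $\tau G_\tau=1-AG_\tau$ at $\varepsilon=0$ give
\begin{gather*}
\dot p=-(\mathcal Sh)',\qquad\ddot p=2\bigl(\mathcal S(h^2)-\mathcal R\bigr)',\\
\mathcal Sh:=\av{G_\tau(hw_\tau)},\qquad\mathcal R:=\av{G_\tau\bigl(hAG_\tau(hw_\tau)\bigr)}.
\end{gather*}
Since $A$ is injective, it suffices to arrange that $\ker\mathcal S=\R h$ and $\mathcal R\notin\operatorname{ran}\mathcal S$.

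\medskip\noindent\emph{The kernel.}
Put
\[
\Phi_k(\lambda)=\frac{1-(\lambda_k/\lambda)^\beta}{\lambda-\lambda_k}>0,\qquad d=\Phi_1/\Phi_3,\qquad d_j=d(\lambda_j).
\]
We have $\Phi_k(\lambda)=\lambda^{-1}\rho(\log(\lambda_k/\lambda))$ with $\rho(z)=(1-e^{\beta z})/(1-e^z)$. Because $\beta>1$,
\[
4(\log\rho)''(z)=\sinh^{-2}(z/2)-\beta^2\sinh^{-2}(\beta z/2)>0 .
\]
Hence $d'>0$. Also $d(\infty)=1$, so $0<d_1<d_2<\dots<1$. With $y=he_1$ and $e_3=(2\cos2x-1)e_1$,
\begin{gather*}
(\mathcal Sh)_j=\Phi_1(\lambda_j)(he_1)_j-t\,\Phi_3(\lambda_j)(he_3)_j=\Phi_3(\lambda_j)(J_ty)_j,\\
(J_ty)_j:=(d_j+t)y_j-t(y_{j-2}+y_{j+2}),\qquad y_{-1}:=y_1,\quad y_0:=0 .
\end{gather*}
The operator $J_t$ is self-adjoint on $\ell^2$, has essential spectrum $[1-t,1+3t]$, and preserves the parity of the index. On odd indices its form is
\[
\sum_{j\text{ odd}}\bigl[t(y_{j+2}-y_j)^2+(d_j-t)y_j^2\bigr].
\]
For $t=1$ this is negative at $y_j=(1-j/N)_+$ with $N$ large, whereas $J_0\ge d_1$. So we can fix $t\in(0,1)$ with $\min\operatorname{spec}J_t=0$, and then $0$ is an eigenvalue. On even indices, the form strictly exceeds the odd form of the sequence shifted down by one. The kernel therefore lives on odd indices, and the recurrence shows that it is one-dimensional. Taking absolute values does not increase the form, so the kernel is spanned by a sequence $y_j\ge0$ with $y_1>0$.

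The differences $\Delta_j=y_{j+2}-y_j$ satisfy $\Delta_{-1}=0$, $\Delta_j\to0$, and $\Delta_j-\Delta_{j-2}=(d_j/t-1)y_j$. They first decrease and then increase, so $\Delta_j\le0$. For large $j$ the recurrence gives $y_{j-2}\ge(1+c)y_j$ with $c>0$, so $y_j$ decays exponentially. Thus $h=y/\cos x=\sum_{k\text{ even}}\hat h_ke^{ikx}$ is smooth, with
\[
\hat h_{-k}=\hat h_k=y_{k+1}-y_{k+3}+y_{k+5}-\dots\ge0\qquad(k\ge0).
\]
For odd $i,j$ it follows that $H_{ij}:=(he_j)_i=\hat h_{i-j}+\hat h_{i+j}\ge0$, and $H_{11}=y_1>0$.

\medskip\noindent\emph{The second derivative.}
The functional $\ell(\phi)=\sum_iy_i\phi_i/\Phi_3(\lambda_i)$ annihilates $\operatorname{ran}\mathcal S$. By partial fractions,
\[
\lambda_k^\beta\Bigl\langle\frac1{(i^2+\tau)(j^2+\tau)(k^2+\tau)}\Bigr\rangle=\frac{\Phi_k(\lambda_j)-\Phi_k(\lambda_i)}{\lambda_i-\lambda_j},
\]
where quotients are understood as limits if $i=j$. Since $(he_1)_j=y_j$ and $t(he_3)_j=d_jy_j$, we obtain
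\[
\ell(\mathcal R)=-\sum_{i,j\text{ odd}}y_i\,y_j\,H_{ij}\,j^2\,\frac{d_i-d_j}{\lambda_i-\lambda_j}<0 .
\]
This establishes the fold.

\medskip\noindent\emph{Inconsistency.}
Let $\alpha\le1$. The operators $\tau G_\tau=\tau(aA+\tau)^{-1}a$ are uniformly bounded on the form domain $\K=H_0^1$, and $f'\in\K$. So $W_u''=r\av{\tau w_\tau}$ is analytic in $u$ with values in $H^1_0$. Therefore
\[
\Psi(u)-u=\log(W_{\Psi(u)}/\cos x)-\log(W_u/\cos x)
\]
is analytic with values in $\{k\in H^2:k'(\pm\pi/2)=0\}=D(\Lr)\subset D(\Lr^\alpha)$. By Ramer's theorem \cite{Ramer}, a diffeomorphism between open sets preserves $\mu_0$-null sets if it differs from the identity by a $C^1$ map into the Cameron--Martin space. If the posterior were consistent almost everywhere, it would thus be consistent at both $u$ and $\Psi(u)\ne u$ for some $u$. This is impossible, since $P_u=P_{\Psi(u)}$.
\end{proof}

\subsection{Stability and Posterior Contraction}\label{ssec:rate}
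At regular parameters, the inverse problem satisfies an almost Lipschitz estimate.

\begin{lemma}[Stability of the Inverse Map]\label{lem:stab}
Let $u$ be regular and Lipschitz, and let $R>0$. There is $C$ such that, for all $v\in\X$ with $\|v\|_{\widetilde W^{1,\infty}}\le R$ and all $\varepsilon\in(0,1/2]$ with $\|\F(v)'-\F(u)'\|_{L^\infty}\le\varepsilon$,
\[
\|v-u\|_{L^1}\le C\varepsilon\log(1/\varepsilon),\qquad|v(x)-u(x)|\le C\varepsilon\bigl(\log(1/\varepsilon)+d(x,Z)^{-1}\bigr).
\]
\end{lemma}
\begin{proof}
We may assume that $\varepsilon$ is small. Put $k=r_v-r_u$, $\eta=\|k\|_{L^1}$, and $D=r_v(W_v-W_u)$. By \eqref{eq:diff} and Lemma~\ref{lem:res},
\begin{equation}\label{eq:split}
\F(v)'-\F(u)'=kW_u+D,\qquad\|D\|_{\widetilde W^{1,\infty}}\lesssim\eta .
\end{equation}
We have $|D|\le\varepsilon$ on $Z$, and $|W_u|\gtrsim d(\cdot,Z)$ by (R3). So $|k|\lesssim\eta+\varepsilon/d(\cdot,Z)$. Using the Lipschitz bound for $k$ within distance $\sqrt\varepsilon$ of $Z$, we get
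\begin{equation}\label{eq:point}
|k|\lesssim\eta+\frac{\varepsilon}{d(\cdot,Z)+\sqrt\varepsilon}.
\end{equation}
The last term has $L^1$ norm $O(\varepsilon\log(1/\varepsilon))$. It remains to show that $\eta\lesssim\varepsilon\log(1/\varepsilon)$.

If this fails, there is a sequence with $\eta_n/(\varepsilon_n\log(1/\varepsilon_n))\to\infty$. Then $\varepsilon_n\to0$, and $v_n\to u$ uniformly by compactness and (R1). Along a subsequence, $D_n/\eta_n$ converges uniformly. By \eqref{eq:split}, $k_n/\eta_n$ converges locally uniformly off $Z$ to a function $k_*$. By \eqref{eq:point}, $k_*$ is bounded and the convergence also holds in $L^1$. So $\|k_*\|_{L^1}=1$. Passing to the limit in \eqref{eq:diff} and \eqref{eq:split} gives
\[
k_*W_u=r\av{\tau G_\tau(k_*w_\tau)} .
\]
The bracket belongs to $D(A)$ and vanishes on $Z$, so $k_*\in\Ht^1$. Non-leaf vertices are not in $Z$, so $k_*$ is continuous at them. Hence $k_*\in\X$ and $d\F(u)(ak_*)=0$, contrary to (R2).
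\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
For (i) and (ii) we work under the joint law of $u_0\sim\mu_0$ and the data. Fubini's theorem then gives the stated forms.

\medskip\noindent\emph{(i).} We follow Doob \cite{Doob}. By the law of large numbers, $\F(u_0)$ is a measurable function of the infinite data sequence. By Theorem~\ref{thm:id}, $\F$ is injective on a Borel set of full measure, and its inverse there is Borel by the Lusin--Souslin theorem. So $u_0$ is also a measurable function of the data. Martingale convergence gives
\begin{equation}\label{eq:doob}
\mu^n(S)\to\mathbf 1_S(u_0)\quad\text{almost surely, for each Borel set }S\subset\X .
\end{equation}
Apply this to a countable base of $\X$.

\medskip\noindent\emph{(ii).} Put $s_*=2\alpha-1/2$, so that $\gamma_*=s_*/(2s_*+3)$, and fix a non-integer $s\in(1,s_*)$. On each edge the $\psi_j$ are uniformly bounded sinusoids of frequency $O(j)$. By Kolmogorov's criterion, prior samples are edgewise $C^s$.

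Let $\delta=n^{-1/(2s+3)}$, and divide the edges into cells of length comparable to $\delta$. Let $\Pi$ be the $L^2$ projection onto functions that are polynomials of degree at most $s+2$ on each cell. Write $\Pi(x,x')$ for its kernel, and put $\hat p_n=|\Gamma|n^{-1}\sum_iY_i\Pi(\cdot,X_i)$. By Bernstein's inequality and the Borel--Cantelli lemma, $\|\hat p_n-\Pi\F(u_0)\|_{L^\infty}=O(\sqrt{\log n/(n\delta)})$ almost surely. So $u_0$ eventually belongs to
\[
S_n=\{v:\|\hat p_n-\Pi\F(v)\|_{L^\infty}\le\delta^{s+1}\log n\}.
\]
If uniformly bounded random variables tend to $1$ almost surely, so do their conditional expectations along a filtration \cite[Theorem 2]{BD}. Hence $\mu^n(S_n)\to1$ almost surely. Combining this with \eqref{eq:doob}, for an integer $R>\|u_0\|_{C^s}$ the posterior concentrates on those $v$ for which
\[
\|v\|_{C^s}\le R,\qquad\|\Pi q\|_{L^\infty}\le2\delta^{s+1}\log n,\qquad q:=\F(v)-\F(u_0).
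\]

Fix such a $v$, and use the notation of \eqref{eq:split} with $u=u_0$. On each cell, $k$ is within $O(\delta^s)$ of a polynomial of degree at most $s$. In particular, $\|k\|_{L^\infty}\lesssim\eta/\delta+\delta^s$. Moreover, $W_{u_0}$ is within $O(\delta^2)$ of an affine function, and $D$ is within $O(\delta\eta)$ of a constant. So $q'$ is within $O(\delta^s+\delta\eta)$ of a polynomial of degree at most $s+1$. Integrate, and use the $L^\infty$ boundedness of $\Pi$ and Markov's inequality for polynomials. This gives
\[
\|q'\|_{L^\infty}\lesssim\delta^{-1}\|\Pi q\|_{L^\infty}+\delta^s+\delta\eta\lesssim\delta^s\log n+\delta\eta .
\]
Lemma~\ref{lem:stab} now yields $\eta\lesssim(\delta^s\log n+\delta\eta)\log n$. So $\eta\lesssim\delta^s(\log n)^2$ for large $n$, and the same lemma gives the same bound in $L^\infty(K)$. Let $s\uparrow s_*$ along a sequence.

\medskip\noindent\emph{(iii).} Suppose the convergence holds for all $u_0$ in a set $S$ with $\mu_0(S)>0$. We may take $S$ bounded in $\X$. Put $\delta=n^{-1/(2s_*+3)}$, so that $\delta^{s_*}=n^{-\gamma_*}$. By Fubini's theorem and dominated convergence, there are a point $x\in\Gamma\setminus V$, a subsequence, and sets $S_n\subset S$ with $\mu_0(S\setminus S_n)\to0$, such that
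\begin{equation}\label{eq:fast}
\sup_{u\in S_n}P_u\bigl(|\hat u_n(x)-u(x)|\ge\delta^{s_*}/2\bigr)\to0 .
\end{equation}

Let $h_n=\delta^{s_*}\chi((\cdot-x)/\delta)$, where $\chi\in C_c^\infty(\R)$, $\chi(0)=1$, and $\int\chi=0$. Then $\|\Lr^Nh_n\|_{L^2}\lesssim\delta^{2\alpha-2N}$ for integers $N\ge0$. By interpolation, $h_n$ is bounded in the Cameron--Martin space. So the translates of $\mu_0$ by $h_n$ have densities bounded in $L^2(\mu_0)$. Also $h_n\to0$ in $\X$. Approximating $\mathbf 1_S$ in $L^2(\mu_0)$ by bounded continuous functions, we conclude that $\mu_0(S_n\cap(S_n-h_n))\to\mu_0(S)$. Choose $u_n$ in this intersection.

The difference $k_n=e^{-u_n}(e^{-h_n}-1)$ satisfies
\[
\|k_n\|_{(\Ht^1)^*}\lesssim\|h_n\|_{(\Ht^1)^*}+\|h_n\|_{L^2}^2\lesssim\delta^{s_*+3/2}=n^{-1/2}.
\]
By \eqref{eq:diff} and Lemma~\ref{lem:res}, $\|\F(u_n+h_n)-\F(u_n)\|_{L^2}\lesssim n^{-1/2}$. The Kullback--Leibler divergence between the laws of $n$ observations under $u_n$ and $u_n+h_n$ is therefore bounded. But \eqref{eq:fast} provides tests between these laws whose two error probabilities tend to zero. This is a contradiction.
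\end{proof}

\section{Conclusions}\label{sec:concl}
For non-integer $\beta>1$, one solution identifies prior-almost every diffusion coefficient, for all sources satisfying Assumption~\ref{ass:f}, exactly when the graph is not an interval. In that case, constant-coefficient Whittle--Mat\'ern priors recover almost every truth with the optimal exponent in $L^1$.

Three questions are not settled here. (1) Theorem~\ref{thm:id} does not cover integers $\beta\ge2$, where the operator is local and Lemma~\ref{lem:ucp} is unavailable, or orders $\beta<1$. (2) The contraction result holds at almost every truth, with constants that depend on it. Uniform results would need quantitative control of the distance to the non-regular set. (3) The frequentist coverage of the pointwise uncertainty estimates computed in \cite{BLS} remains to be studied.

\end{document}
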